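\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\trace}{tr}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\man}{\mathcal{M}}
\newcommand{\sls}{\mathcal{L}}
\newcommand{\tstar}{\mathcal{T}^{\star}}
\newcommand{\algseq}{\{x_t\}_{t\geq0}}

\title{A short convergence proof for Riemannian preconditioned\\
gradient descent in tensor completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the Riemannian preconditioned gradient descent
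algorithm of Dong, Gao, Guan and Glineur converges to a stationary point, at
the rates determined by the {\L}ojasiewicz exponent. The proof rests on one
descent inequality and one monotone sequence, and it quotes only the classical
{\L}ojasiewicz gradient inequality. For Armijo stepsizes we obtain the original
theorem in full. For global line minimization, we show by an explicit example
that the original statement is false: its proof uses an upper bound on the
stepsizes that need not hold. We prove the whole conclusion for line
minimization under a condition weaker than that bound. The condition holds
automatically if one takes the first local minimizer along each ray.
\end{abstract}

\section{Introduction}\label{sec:intro}
In low-rank tensor completion, one fits a sum of a few rank-one tensors to the
observed entries of a multiway array. Written in terms of the factor matrices,
this is a nonconvex polynomial least-squares problem. Dong, Gao, Guan and
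Glineur~\cite{DGGG} solve it by Riemannian gradient descent (RGD) in a metric
that acts as a preconditioner. Their main theorem~\cite[Theorem~4.5]{DGGG}
states that, with Armijo or line minimization stepsizes, the iterates converge
to a stationary point. The rate is linear if the {\L}ojasiewicz exponent
$\theta$ equals $1/2$, and is $O(t^{-\theta/(1-2\theta)})$ otherwise.

\paragraph{Related work.}
The proof in~\cite{DGGG} derives sufficient decrease from a Lipschitz-type
lemma for retractions, and then leaves convergence and rates to a theorem of
Schneider and Uschmajew~\cite[Theorem~2.3]{SU}. That theorem is proved in two
stages. The first is the capture argument of Absil, Mahony and
Andrews~\cite{AMA}: one selects an iterate close to an accumulation point in
both position and value, and bounds the length of every subsequent piece of the
path to show that it never leaves the ball where the {\L}ojasiewicz inequality
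holds. The second, along the lines of Attouch and Bolte~\cite{AB}, solves a
recurrence for the remaining length. Frankel, Garrigos and
Peypouquet~\cite[Theorem~5]{FGP} replace this recurrence by a comparison with
an integral. Theirs is the shortest derivation of the rates that we know, but
it presupposes convergence, which they prove separately by a capture argument.

Methods based on exact one-dimensional minimization are known to cycle in other
settings. Powell~\cite{Powell} gave examples for coordinate descent, and Bolte
and Pauwels~\cite{BP} gave one for steepest descent on a convex function of any
prescribed finite smoothness.

\paragraph{Contributions.}
We remove the capture argument. For an accumulation point $x_*$ and suitable
constants $r,K>0$, the sequence
\[
  \min\{\|x_t-x_*\|,\,r\}+K\,\bigl(f(x_t)-f(x_*)\bigr)^{\theta}
\]
is nonincreasing from $t=0$ on, wherever the iterates are. A subsequence of it
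tends to zero, so $x_t\to x_*$. The two integral estimates that we use are
those of~\cite{AMA} and~\cite{FGP}, and passing from a subsequence to the whole
sequence by monotonicity is familiar from quasi-Fej\'er
analysis~\cite{Combettes}. What we add is the truncation at $r$, of which we
know no earlier use for this purpose. The algorithm enters through a single
inequality. We need no lemma on retractions, no preliminary proof that
accumulation points are stationary, and no upper bound on Armijo stepsizes.

We also correct the statement. The proof in~\cite{DGGG} bounds $\bar C/s_t$
from below by a constant $\kappa_0>0$, where $s_t$ is the stepsize; that is, it
uses $\sup_t s_t<\infty$. For global line minimization both this bound and the
theorem can fail, even if every line search has a unique solution. Some
hypothesis is therefore unavoidable for that rule. Ours asks for the bound only
at those steps that pass over a value of $f$ larger than the current one.

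\paragraph{Organization.}
Sections~\ref{sec:prelim} and~\ref{sec:alg} recall the problem and the
algorithm. Section~\ref{sec:conv} contains the entire convergence proof. The
counterexamples, on which that proof does not depend, are in
Section~\ref{sec:examples}. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and problem statement}\label{sec:prelim}
Let $\man=\reals^{m_1\times R}\times\dots\times\reals^{m_k\times R}$. We write
$\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\nabla$ for the Euclidean
(Frobenius) inner product, norm and gradient. A point
$U=(U^{(1)},\dots,U^{(k)})\in\man$ represents the tensor
\[
  \llbracket U\rrbracket=\sum_{j=1}^{R}U^{(1)}_{:,j}\circ\dots\circ U^{(k)}_{:,j},
\]
where $\circ$ is the outer product.

\paragraph{Problem statement.}
A tensor $\tstar\in\reals^{m_1\times\dots\times m_k}$ is observed on a nonempty
index set $\Omega$. Let $\mathcal P_\Omega$ set the other entries to zero, and
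let $p=|\Omega|/(m_1\cdots m_k)$. The function to be minimized is
\begin{equation}\label{eq:f}
  f(U)=\frac1{2p}\bigl\|\mathcal P_\Omega(\llbracket U\rrbracket-\tstar)\bigr\|^2
       +\frac\lambda2\|U\|^2 .
\end{equation}
We take $\lambda>0$, as does the analysis in~\cite[Section~4]{DGGG}, which
relies on the coercivity given by the last term. Thus $f$ is a polynomial of
degree at most $2k$ with compact sublevel sets.

\section{Algorithm}\label{sec:alg}

\subsection{The preconditioned metric}
Fix $\delta>0$. Let $W_i$ be the Khatri--Rao (columnwise Kronecker) product of
the matrices $U^{(j)}$ with $j\neq i$. The metric of~\cite{DGGG} is
\[
  g_U(\xi,\eta)=\sum_{i=1}^k\trace\bigl(\xi^{(i)}H_{i,U}(\eta^{(i)})^T\bigr),
  \qquad H_{i,U}=W_i^TW_i+\delta I_R .
\]
It is continuous in $U$, and its norm $\|\xi\|_U=g_U(\xi,\xi)^{1/2}$ satisfies
\begin{equation}\label{eq:metric}
  \|\xi\|_U\geq\sqrt\delta\,\|\xi\| .
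\end{equation}
The Riemannian gradient $\grad f(U)$ has the blocks
$\partial_{U^{(i)}}f(U)H_{i,U}^{-1}$. It is continuous, and its zeros are the
stationary points of $f$.

\subsection{Riemannian gradient descent}
From any $x_0\in\man$, RGD computes
\[
  x_{t+1}=x_t+s_t\eta_t,\qquad \eta_t=-\grad f(x_t).
\]
We abbreviate
\[
  \gamma_t=\|\eta_t\|_{x_t},\qquad h_t(s)=f(x_t+s\eta_t),\qquad
  \Delta_t=f(x_t)-f(x_{t+1}),
\]
so that $h_t'(0)=-\gamma_t^2$. If some $\gamma_t$ vanishes, the algorithm stops
at a stationary point and there is nothing to prove. We therefore assume that
$\gamma_t>0$ for all $t$. Both rules below then give $\Delta_t>0$.

\paragraph{Armijo stepsizes.}
Given $\sigma,\beta\in(0,1)$, $s_{\min}>0$ and a trial value $s_t^0$, the rule
of~\cite{DGGG} takes the first of the numbers
$\max(s_t^0\beta^\ell,s_{\min})$, $\ell=0,1,\dots$, that passes the Armijo
test. Any sequence generated in this way satisfies
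\begin{equation}\label{eq:armijo}
  \Delta_t\geq\sigma s_t\gamma_t^2,\qquad s_t\geq s_{\min}.
\end{equation}
We use nothing else, so the trial values may be arbitrary.

\paragraph{Line minimization stepsizes.}
In~\cite{DGGG}, $s_t$ is a global minimizer of $h_t$ on $(0,\infty)$. More
generally, we allow any $s_t>0$ such that
\begin{equation}\label{eq:linemin}
  h_t'(s_t)=0,\qquad h_t(s_t)=\min_{0\leq s\leq s_t}h_t(s).
\end{equation}
Call step $t$ a \emph{jump} if $h_t(s)>h_t(0)$ for some $s\in(0,s_t)$. Our
hypothesis for this rule is:
\begin{equation}\label{eq:J}\tag{J}
  \text{there is $s_{\max}<\infty$ such that $s_t\leq s_{\max}$ whenever step
  $t$ is a jump.}
\end{equation}
It is implied by the bound $\sup_ts_t<\infty$ used in~\cite{DGGG}. It holds
vacuously if $s_t$ is the first local minimizer of $h_t$ on $(0,\infty)$, or
the smallest positive root of $h_t'$ as in Curry's rule~\cite{Curry}.

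\section{Convergence analysis}\label{sec:conv}
We first reduce the stepsize rules to one inequality, and then deduce the
theorem from it.

\begin{lemma}\label{lem:descent}
Suppose that the stepsizes satisfy~\eqref{eq:armijo}, or
satisfy~\eqref{eq:linemin} and~\eqref{eq:J}. Then there is $c_0>0$ such that
\begin{equation}\label{eq:descent}
  \Delta_t\geq c_0\,(s_t+1)\,\gamma_t^2\qquad\text{for all }t\geq0 .
\end{equation}
\end{lemma}

\begin{proof}
We must bound $\gamma_t^2$ and $s_t\gamma_t^2$ by constant multiples of
$\Delta_t$. Under~\eqref{eq:armijo} both bounds are immediate.

Consider line minimization. The iterates lie in the compact set
$\sls=\{f\leq f(x_0)\}$, and $\nabla^2f$ is bounded on
$\{x-s\grad f(x):x\in\sls,\ 0\leq s\leq1\}$. By~\eqref{eq:metric}, there is
thus $L\geq1$ with $h_t''\leq L\gamma_t^2$ on $[0,1]$ for all $t$, and so
\begin{equation}\label{eq:slope}
  h_t'(s)\leq-(1-Ls)\gamma_t^2\qquad(0\leq s\leq1).
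\end{equation}
Now~\eqref{eq:linemin} gives $s_t\geq1/L$ and
$\Delta_t\geq h_t(0)-h_t(1/L)\geq\gamma_t^2/(2L)$. This is the first bound. At
a jump, the second follows from it by~\eqref{eq:J}. At any other step, the
polynomial $q(\tau)=h_t(0)-h_t(\tau s_t)$ maps $[0,1]$ into $[0,\Delta_t]$.
The linear functional $q\mapsto q'(0)$ is bounded on the finite-dimensional
space of polynomials of degree at most $2k$. Hence
$s_t\gamma_t^2=q'(0)\leq M\max_{[0,1]}|q|\leq M\Delta_t$, where $M$ depends
only on $k$.
\end{proof}

\begin{definition}\label{def:loj}
A number $\theta\in(0,1/2]$ is a \emph{{\L}ojasiewicz exponent} of $f$ at $x_*$
if there are $r,\Lambda>0$ such that
\begin{equation}\label{eq:loj}
  |f(x)-f(x_*)|^{1-\theta}\leq\Lambda\|\grad f(x)\|_x
  \qquad\text{whenever }\|x-x_*\|<r .
\end{equation}
\end{definition}

{\L}ojasiewicz's theorem~\cite[p.~92]{Loj} says that a real analytic function
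satisfies such an inequality, with $\|\nabla f(x)\|$ on the right, at every
point $x_*$, stationary or not. On a ball, $\|\nabla f(x)\|$, $\|\grad f(x)\|$
and $\|\grad f(x)\|_x$ agree up to bounded factors, so all three define the
same exponents.

\begin{theorem}\label{thm:main}
Let $\algseq$ be generated by RGD with Armijo stepsizes, or with line
minimization stepsizes satisfying~\eqref{eq:J}. Then $x_t$ converges to a
stationary point $x_*$ of $f$. For every {\L}ojasiewicz exponent $\theta$ at
$x_*$, there are $c,C>0$ such that, for all $t\geq1$,
\begin{equation}\label{eq:rate}
  \|x_t-x_*\|\leq C
  \begin{cases}
    \exp(-ct) & \text{if }\theta=1/2,\\
    t^{-\theta/(1-2\theta)} & \text{if }\theta<1/2.
  \end{cases}
\end{equation}
\end{theorem}

\begin{proof}
The iterates are bounded, so they have an accumulation point $x_*$. The gaps
$e_t=f(x_t)-f(x_*)$ decrease strictly to $0$. Take $\theta,r,\Lambda$ as
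in~\eqref{eq:loj}.

Suppose that $\|x_t-x_*\|<r$. Inserting $\gamma_t\geq e_t^{1-\theta}/\Lambda$
and $s_t\gamma_t\geq\sqrt\delta\,\|x_{t+1}-x_t\|$ into~\eqref{eq:descent} gives
\[
  e_t-e_{t+1}\geq\kappa\bigl(e_t^{1-\theta}\|x_{t+1}-x_t\|+e_t^{2-2\theta}\bigr),
  \qquad \kappa=c_0\min\{\sqrt\delta/\Lambda,\,1/\Lambda^2\}.
\]
Since negative powers are decreasing functions, it follows that
\begin{equation}\label{eq:two}
  \kappa\|x_{t+1}-x_t\|\leq\int_{e_{t+1}}^{e_t}\tau^{\theta-1}\,d\tau
  \qquad\text{and}\qquad
  \kappa\leq\int_{e_{t+1}}^{e_t}\tau^{2\theta-2}\,d\tau .
\end{equation}

\emph{Convergence.} The sequence
\[
  V_t=\min\{\|x_t-x_*\|,\,r\}+\frac{e_t^\theta}{\kappa\theta}
\]
is nonincreasing. Indeed, if $\|x_t-x_*\|\geq r$, neither term can increase.
Otherwise the first term increases by at most $\|x_{t+1}-x_t\|$, and
by~\eqref{eq:two} the second decreases by at least as much. As $V_t\to0$ along
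a subsequence, we get $V_t\to0$, and hence $x_t\to x_*$. The limit is
stationary because $c_0\gamma_t^2\leq e_t\to0$.

\emph{Rate.} Now~\eqref{eq:two} holds from some index $T$ on. For $t>T$, sum
the first inequality over the indices $t,t+1,\dots$ and the second over
$T,\dots,t-1$:
\[
  \|x_t-x_*\|\leq\frac{e_t^\theta}{\kappa\theta},\qquad
  \kappa(t-T)\leq\int_{e_t}^{e_T}\tau^{2\theta-2}\,d\tau .
\]
The latter yields $e_t\leq e_T\exp(-\kappa(t-T))$ if $\theta=1/2$, and
$e_t\leq[\kappa(1-2\theta)(t-T)]^{-1/(1-2\theta)}$ if $\theta<1/2$. The former
then gives~\eqref{eq:rate} for $t>2T$, and enlarging $C$ covers the remaining
indices.
\end{proof}

\begin{remark}
Like the theorem of~\cite{DGGG}, Theorem~\ref{thm:main} concerns sequences that
the algorithm actually generates. Integrating~\eqref{eq:slope} shows that the
Armijo backtracking always terminates if $s_{\min}\leq\min\{1,2(1-\sigma)/L\}$.
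The proof also covers $\lambda=0$ when the iterates are bounded: replace $\sls$
by the closure of the set of iterates.
\end{remark}

\begin{remark}
If the iterates converge to a point near which $f$ is convex, for instance one
with positive definite Hessian, then only finitely many steps are jumps.
Condition~\eqref{eq:J} is therefore also necessary for convergence to such a
point.
\end{remark}

\section{Counterexamples}\label{sec:examples}
We now show that~\eqref{eq:J} cannot be omitted. As in~\cite{BP}, we use the
fact that planar steepest descent with exact line search becomes alternating
minimization once a gradient is parallel to an axis. In both examples
$\delta>0$ is arbitrary, $R=1$, and all entries are observed, so that $p=1$.

\subsection{Divergence with unique line minimizers}

\begin{proposition}\label{prop:counter}
Let $k=8$, $m_1=\dots=m_8=2$ and $\lambda=1/8$. There are $\tstar$ and $x_0$
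for which, in RGD with global line minimization, every $h_t$ has a unique
global minimizer on $(0,\infty)$ and $\algseq$ has four accumulation points.
\end{proposition}

\begin{proof}
\emph{Reduction to the plane.} For $u=(y,z)\in\reals^2$, put $\rho=y^2+z^2$ and
$w=y^2-z^2$. Let $\tstar$ be the symmetric tensor associated with the form of
degree eight
\[
  \langle\tstar,u\circ\dots\circ u\rangle=\tfrac98\rho^4-w^2(8\rho^2+yzw).
\]
Expanding~\eqref{eq:f} shows that $f(u,\dots,u)$ differs by a constant from
\begin{align*}
  F(u)&=\tfrac12\rho^8-\tfrac98\rho^4+\tfrac12\rho+\tfrac18+w^2(8\rho^2+yzw)\\
      &=(\rho-1)^2\Bigl[\tfrac12(1+\rho+\rho^2+\rho^3)^2
         -\tfrac18(3+2\rho+\rho^2)\Bigr]+w^2(8\rho^2+yzw).
\end{align*}
At $U=(u,\dots,u)$, all eight partial gradients of $f$ equal $\nabla F(u)/8$ by
symmetry, and every $H_{i,U}$ is the scalar $\rho^7+\delta$. Started at such a
point, RGD is therefore Euclidean steepest descent for $F$ with global line
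minimization.

The polynomial in brackets has positive coefficients and equals $29/4$ at
$\rho=1$. Also $|yzw|\leq\rho^2$. Hence $F$ is nonnegative and coercive, and it
vanishes exactly at the four points $(\pm a,\pm a)$, where $a=1/\sqrt2$. It is
invariant under the rotation $Q(y,z)=(z,-y)$, and
\begin{gather}
  F(y,z)-F(-y,z)=2yz(y^2-z^2)^3<0\qquad(0<y<z),\label{eq:odd}\\
  F(\pm(a+\xi),a+\zeta)=\tfrac{29}2(\xi+\zeta)^2+16(\xi-\zeta)^2
     +O(|\xi|^3+|\zeta|^3).\label{eq:taylor}
\end{gather}

\emph{Minimization on a horizontal line.} The quadratic part
of~\eqref{eq:taylor} has the gradient $(61\xi-3\zeta,\,61\zeta-3\xi)$. By the
implicit function theorem, for $b=a+\zeta$ near $a$, the function $F(\cdot,b)$
has exactly one critical point $\varphi_+(b)$ near $a$ and exactly one critical
point $-\varphi_-(b)$ near $-a$, and
\[
  \varphi_\pm(b)=a+\tfrac3{61}\zeta+O(\zeta^2),\qquad
  \partial_zF(\varphi_+(b),b)=\bigl(61-\tfrac9{61}\bigr)\zeta+O(\zeta^2).
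\]
As $b\to a$, the global minimizers of $F(\cdot,b)$ approach $\{\pm a\}$, since
$F$ is coercive and $F(a,b)\to0$. So there is $b_0>a$ such that, for
$a<b\leq b_0$, every global minimizer is one of these two critical points, and
\[
  a<\varphi_\pm(b)<b,\qquad \partial_zF(\varphi_+(b),b)>0 .
\]
By~\eqref{eq:odd}, $F(\varphi_-(b),b)<F(-\varphi_-(b),b)$. Thus $\varphi_+(b)$
is the unique global minimizer.

\emph{The orbit.} Put $b_{t+1}=\varphi_+(b_t)$ and $v_t=(b_{t+1},b_t)$. Then
$b_t$ decreases to $a$, the only fixed point of $\varphi_+$ in $[a,b_0]$. At
$v_t$ we have $\partial_yF=0<\partial_zF$, so the search ray runs downward
along the line $y=b_{t+1}$. This line is the image under $Q$ of the line
$z=b_{t+1}$, on which $v_{t+1}$ is the unique minimizer of $F$. Its own unique
minimizer is therefore $Qv_{t+1}=(b_{t+1},-b_{t+2})$, which lies on the ray.
So one step maps $v_t$ to $Qv_{t+1}$. Since steepest descent for $F$ commutes
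with $Q$, the iterates starting from $v_0$ are $Q^tv_t$. They accumulate at all
four points $(\pm a,\pm a)$.
\end{proof}

\subsection{A third-order example with ties}
If ties between global minimizers may be broken arbitrarily, divergence already
occurs for a $1\times1\times1$ tensor. Take $\tstar=3/2$ and $\lambda=1/2$. At
a point $U=(y,y,z)$ with $z\neq0$, we have $H_{1,U}=H_{2,U}$ and
\[
  \partial_1f=\partial_2f=yz^2\bigl(y^2-B(z)\bigr),\qquad
  \partial_3f=\bigl(y^4+\tfrac12\bigr)\bigl(z-A(y^2)\bigr),
\]
where $A(Y)=3Y/(2Y^2+1)$ and $B(z)=(3z-1)/(2z^2)$. Here $A(1)=B(1)=1$,
$A'(1)=-1/3$ and $B'(1)=-1/2$. For $Y_0>1$ close to $1$, the sequence
$Y_{n+1}=B(A(Y_n))$ thus decreases strictly to $1$.

Suppose that $y^2=Y_n$ and $z=A(Y_n)$. The search ray keeps $z$ fixed and moves
$y$ through $0$. It contains two global minimizers, with first coordinates
$\pm\sqrt{Y_{n+1}}$; choose the farther one. There
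$\partial_1f=\partial_2f=0$, and the next step replaces $z$ by $A(Y_{n+1})$.
Repeating this, $y$ changes sign every two steps while $|y|\to1$.

\section{Conclusion}\label{sec:conclusion}
Truncating the distance to an accumulation point turns the local {\L}ojasiewicz
inequality into a monotonicity property of the whole sequence. Together with
the descent inequality~\eqref{eq:descent}, this gives the convergence and the
rates stated in~\cite{DGGG}. No further hypothesis is needed for Armijo
stepsizes or for the first local minimizer along the ray. Global line
minimization does need one, because it can keep jumping between neighborhoods
of different minimizers. We do not know whether this can happen for third-order
tensors when all line minimizers are unique.

\begin{thebibliography}{10}

\bibitem{AMA}
{\sc P.-A. Absil, R.~Mahony, and B.~Andrews}, {\em Convergence of the iterates
of descent methods for analytic cost functions}, SIAM J. Optim., 16 (2005),
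pp.~531--547.

\bibitem{AB}
{\sc H.~Attouch and J.~Bolte}, {\em On the convergence of the proximal
algorithm for nonsmooth functions involving analytic features}, Math. Program.,
116 (2009), pp.~5--16.

\bibitem{BP}
{\sc J.~Bolte and E.~Pauwels}, {\em Curiosities and counterexamples in smooth
convex optimization}, Math. Program., 195 (2022), pp.~553--603.

\bibitem{Combettes}
{\sc P.~L. Combettes}, {\em Quasi-Fej\'erian analysis of some optimization
algorithms}, in Inherently Parallel Algorithms in Feasibility and Optimization
and Their Applications, Elsevier, 2001, pp.~115--152.

\bibitem{Curry}
{\sc H.~B. Curry}, {\em The method of steepest descent for non-linear
minimization problems}, Quart. Appl. Math., 2 (1944), pp.~258--261.

\bibitem{DGGG}
{\sc S.~Dong, B.~Gao, Y.~Guan, and F.~Glineur}, {\em New Riemannian
preconditioned algorithms for tensor completion via polyadic decomposition},
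SIAM J. Matrix Anal. Appl., 43 (2022), pp.~840--866. Statements are cited from
arXiv:2101.11108.

\bibitem{FGP}
{\sc P.~Frankel, G.~Garrigos, and J.~Peypouquet}, {\em Splitting methods with
variable metric for Kurdyka--{\L}ojasiewicz functions and general convergence
rates}, J. Optim. Theory Appl., 165 (2015), pp.~874--900. Statements are cited
from arXiv:1405.1357.

\bibitem{Loj}
{\sc S.~{\L}ojasiewicz}, {\em Ensembles semi-analytiques}, lecture notes,
Institut des Hautes \'Etudes Scientifiques, 1965.

\bibitem{Powell}
{\sc M.~J.~D. Powell}, {\em On search directions for minimization algorithms},
Math. Program., 4 (1973), pp.~193--201.

\bibitem{SU}
{\sc R.~Schneider and A.~Uschmajew}, {\em Convergence results for projected
line-search methods on varieties of low-rank matrices via {\L}ojasiewicz
inequality}, SIAM J. Optim., 25 (2015), pp.~622--646.

\end{thebibliography}
\end{document}
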